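# A Short Proof of Exponential Stability for Contraction-Based Koopman MPC with Proportional Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based model predictive control can stabilize a constrained nonlinear system from a learned model whose error vanishes at the target. Higuchi and Sato established this for bilinear Koopman realizations, assuming a proportional error bound, a robust control contraction metric, suitable terminal ingredients, and a feasible initial plan. This paper gives a shorter proof for the same controller, on the whole feasible set and without optimality of the online solutions. We treat the tube center and radius as one state and assign infinite cost to infeasible plans. The resulting cost cannot increase when the radius is reduced or the terminal input is appended. Together with a one-step geometric estimate, these two facts give recursive feasibility, constraint satisfaction, and convergence. For the explicit terminal ingredients of Higuchi and Sato, they also give exponential stability. The only result on the scheme that is quoted is the statistical error certificate, which the original proof also quotes. We make explicit a nondegeneracy condition that the original proof uses tacitly. It holds whenever the tightening constants are positive, and an example shows that the theorem is false if it is dropped.

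## I. Introduction

Robust model predictive control (MPC) with a learned predictor must ensure that the online problem stays feasible, that the true system respects its constraints, and that its state reaches the target. Higuchi and Sato [1] obtained all three guarantees, with an exponential rate, for a predictor built from a bilinear Koopman realization. This paper simplifies their proof.

*Contraction-Based Tube MPC:* The controller of [1] plans a nominal trajectory surrounded by balls of a contraction metric [2]. At each step the radius shrinks by a fixed factor and grows by a bound on the model error. That bound comes from SafEDMD [3] and is zero at the equilibrium. The radius is penalized in the cost, and the solver may be stopped at any time.

*Feasibility and Cost Decrease:* The analysis in [1] examines two candidate plans, a shifted one and a local one. Each is first shown to be feasible, and its cost is then estimated separately. These four arguments are instances of one comparison. Give infeasible plans infinite cost and allow plans of every length, including zero. Appending the terminal input then never increases the cost, and neither does reducing the initial radius. The shifted candidate is obtained from the tail of the previous plan by doing each once. The local candidate is obtained from the empty plan by appending repeatedly.

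*Related Work:* To our knowledge, [1] contains the only proof of the theorem. Its conference version [4] proves convergence to a neighborhood, and de Jong and Lazar [5], [6] prove input-to-state stability of related schemes.

The individual tools used below are known. The first-exit argument for constraint tightening is due to Sasfi, Zeilinger, and Köhler [7, Prop. 5]. Its form for arbitrary curves is in [6, Prop. 1], where the need for positive tightening constants is also pointed out. The two-curve estimate of the next radius is that of [1, Prop. 1]. Both are proved again here.

Infinite costs and monotonicity are standard in dynamic programming [8], and tube MPC has been analyzed with the tube as the state and with monotone costs [9], [10]. The shift argument, monotonicity in the horizon, and the extension of a local cost bound by compactness are classical [11], [12]. For nominal MPC, [13] expresses feasibility and descent jointly through extended-valued horizon comparisons. Stability under suboptimal solutions goes back to [14], [15].

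*Contributions:* The plan cost remains the Lyapunov function, as in [1]. The contribution is to combine the tools above so that most of the intermediate steps become unnecessary (Table I).

- Under the assumptions of [1] and the nondegeneracy condition below, one chain of inequalities proves both recursive feasibility and cost decrease (Theorem 1).
- For the explicit terminal ingredients of [1], the same comparison gives exponential stability (Theorem 2). The proof also shows that the input decays exponentially, and that the decay rate can be chosen independently of the horizon.
- An example shows that the nondegeneracy condition cannot be omitted (Section IV).

**Table I. Comparison with the original proof**

| Step | Proof in [1] | This paper |
|---|---|---|
| Constraint tightening | Quoted from [7] | Proved in Proposition 1 |
| Tube containment | Lemma 2, Proposition 1, Theorem 1 | One step only, in Proposition 1 |
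| Recursive feasibility | Nested inductions, then checks of the inner, last, and terminal constraints | Inequality (12) |
| Cost decrease | Separate calculation | Also (12) |
| Local candidate | Feasible neighborhood, then a geometric series | Proposition 2(b) for the empty plan |
| From cost to true state | One estimate for convergence, another for stability | Inequality (8) for both |
| Uniform cost bound | Compactness and continuity of the cost, distance, predictor, and lifting | Maximum of a quadratic on a compact set |

*Comparison with the Original Statement:* We prove the conclusions of [1, Thms. 2 and 3, Cors. 1 and 2]. The one hypothesis not written in [1] is Assumption 2, which concerns only constraints whose tightening constant is zero. The proof of [7, Prop. 5], on which [1] relies, treats such a constraint as constant along the feedback curve. Assumption 2 justifies that step. It is vacuous for both examples in [1], where all the constants are positive.

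*Organization:* Section II describes the system and the controller. Section III contains the proof, and Section IV gives the example.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\|x\|_M^2=x^\top Mx$. Matrix inequalities $\preceq$ refer to the semidefinite order. Costs take values in $[0,\infty]$, and $\varnothing$ is the empty input sequence.

## II. Preliminaries

This section fixes the setting of [1].

### A. Problem Setup

The unknown system $\dot x=f(x)+g(x)u$, with $f(0)=0$, is sampled with period $T_s$ under zero-order hold. This gives
$$x(k+1)=F(x(k),u(k)).$$
Let $\mathbb X\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ be compact, with the unit vectors $e_i$ in $\mathbb U$. The state–input pair must stay in the compact set
$$\mathbb Z=\{(x,u): h_j(x,u)\le0,\ j=1,\dots,n_h\}\subseteq\mathbb X\times\mathbb U,$$
where each $h_j$ is $C^1$ on $\mathbb R^{n_x+n_u}$ and $h_j(0,0)<0$.

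### B. SafEDMD

Let $\hat\Phi$ be a $C^1$ lifting map with $\hat\Phi(0)=0$ whose first $n_x$ components are $x$. For each constant input $0,e_1,\dots,e_{n_u}$, draw $d$ states independently and uniformly from $\mathbb X$ and record their successors. Fit, by least squares,
$$\hat\Phi(F(x,0))\approx A\hat\Phi(x),\qquad \hat\Phi(F(x,e_i))\approx b_i+B_i\hat\Phi(x).$$
The lifted predictor is
$$\Psi(x,u)=A\hat\Phi(x)+\sum_{i=1}^{n_u}u_i\big(b_i+(B_i-A)\hat\Phi(x)\big).$$
Write $\Phi=(1,\hat\Phi)$, and let $P$ be the $L^2(\mathbb X)$-orthogonal projection onto the span of the components of $\Phi$, applied componentwise.

**Lemma 1** ([3, Cor. 3.2]). *Suppose that, for some $\tilde c_x,\tilde c_u\ge 0$ and all $(x,u)\in\mathbb X\times\mathbb U$,*
$$\|\Phi(F(x,u))-(P[\Phi(F(\cdot,u))])(x)\|\le\tilde c_x\|\hat\Phi(x)\|+\tilde c_u\|u\|.$$
*For $\beta\in(0,1)$ and $d_0\in\mathbb N$, there are constants $\bar c_x,\bar c_u=\mathcal O(1/\sqrt{\beta d_0}+T_s^2)$ with the following property. If $d\ge d_0$, then with probability at least $1-\beta$,*
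$$\|\hat\Phi(F(x,u))-\Psi(x,u)\|\le\varepsilon(x,u):=c_x\|\hat\Phi(x)\|+c_u\|u\|$$
*on $\mathbb X\times\mathbb U$, where $c_x=\tilde c_x+\bar c_x$ and $c_u=\tilde c_u+\bar c_u$.*

Let $\tilde F$ consist of the first $n_x$ components of $\Psi$. Then $\tilde F(0,0)=0$ and $\varepsilon(0,0)=0$, and the conclusion of Lemma 1 implies
$$\|F(x,u)-\tilde F(x,u)\|\le\varepsilon(x,u)\quad\text{on }\mathbb Z.\tag{1}$$
Until Corollary 1, we take (1) as a hypothesis, with arbitrary $c_x,c_u\ge0$.

### C. Tube-Based MPC

*Contraction Metric:* Let $\mathbb W$ be the set of triples $w=(w_1,w_2,w_3)$ of vectors of norm at most one, with the dimensions of $\hat\Phi$, $u$, and $x$. Define
$$F_W(x,u,w)=\tilde F(x,u)+\big(c_xw_1^\top\hat\Phi(x)+c_uw_2^\top u\big)w_3 .$$
This is the uncertain predictor of [1] with its Kronecker products multiplied out.

**Assumption 1.** There are a $C^1$ symmetric positive definite matrix function $M$ and a continuous gain $K$ on $\mathbb R^{n_x}$, and constants $\rho\in(0,1)$ and $\alpha_2>0$, such that for all $(x,u)\in\mathbb Z$ and $w\in\mathbb W$,
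$$A_{\rm cl}^\top M(F_W)A_{\rm cl}\preceq(1-\rho)M(x),\tag{2}$$
$$M(F_W)\preceq\alpha_2I.\tag{3}$$
Here $A_{\rm cl}=\partial_xF_W+\partial_uF_W\,K(x)$, and $F_W$ is evaluated at $(x,u,w)$.

The further bounds $\alpha_1I\preceq M(x)\preceq\alpha_2I$ assumed in [1] will not be used. Put $a=\sqrt{1-\rho}$.

*Feedback and Tightening:* Let $V$ be the Riemannian distance for the length $\int_0^1\|\dot\gamma\|_{M(\gamma)}\,ds$. As in [1], the definition of the controller presupposes a shortest $C^1$ curve $\gamma$ from the nominal state $z$ to the true state $x$. Any such curve may be chosen. For a nominal input $v$, set
$$\gamma^u(s)=v+\int_0^sK(\gamma)\dot\gamma\,ds',\qquad\kappa(x,z,v)=\gamma^u(1).$$
The tightening constants are
$$c_j=\max_{(x,u)\in\mathbb Z}\|D_j(x,u)M(x)^{-1/2}\|,\qquad D_j=\partial_xh_j+\partial_uh_j\,K.$$
Thus $c_j=0$ means that $D_j$ vanishes on $\mathbb Z$.

**Assumption 2.** If $c_j=0$, then $D_j$ vanishes on a neighborhood of $\mathbb Z$.

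**Remark 1.** Assumption 2 holds if all $c_j>0$. It also holds if $K$ and all $h_j$ are real analytic, because $\mathbb Z$ has nonempty interior.

*Optimization Problem:* A *tube state* is a pair $y=(z,\delta)$ of a center $z\in\mathbb R^{n_x}$ and a radius $\delta\ge0$. Its dynamics, constraint set, and stage cost are
$$\begin{aligned}
G(y,v)&=\big(\tilde F(z,v),\ a\delta+\sqrt{\alpha_2}\,\varepsilon(z,v)\big),\\
\mathbb T&=\{(y,v):h_j(z,v)+c_j\delta\le0\text{ for all }j\},\\
\ell(y,v)&=\|z\|_Q^2+\|v\|_R^2+\lambda\delta^2,
\end{aligned}$$
with $Q,R$ positive definite and $\lambda>0$.

**Problem 1.** Given $x$ and a horizon $N\ge1$, choose a *plan* $(z_0;v_0,\dots,v_{N-1})$ to minimize $\sum_{i<N}\ell(y_i,v_i)+\ell_f(y_N)$ subject to
$$y_0=(z_0,V(x,z_0)),\quad y_{i+1}=G(y_i,v_i),\quad(y_i,v_i)\in\mathbb T\ \ (i<N),\quad y_N\in\mathbb X_f.$$

We write $y_i=(z_i,\delta_i)$ and denote by $\mathcal X_N$ the set of $x$ at which Problem 1 is feasible.

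**Assumption 3.** The terminal set $\mathbb X_f$, controller $k_f$, and cost $\ell_f\ge0$ satisfy the following for each $y=(z,\delta)\in\mathbb X_f$, with $v=k_f(z)$:

1. $(y,v)\in\mathbb T$, $G(y,v)\in\mathbb X_f$, and $\ell(y,v)+\ell_f(G(y,v))\le\ell_f(y)$.
2. If $0\le\delta'\le\delta$, then $(z,\delta')\in\mathbb X_f$ and $\ell_f(z,\delta')\le\ell_f(y)$.

The explicit terminal ingredients of [1] are
$$\mathbb X_f=\{(0,\delta):((0,\delta),0)\in\mathbb T\},\qquad k_f\equiv0,\qquad\ell_f(z,\delta)=\lambda\delta^2/\rho.\tag{4}$$

*Online Control* ([1, Algorithm 2]): At time $k$, the controller keeps a cheapest feasible plan among the following:

- The *warm start*. At $k=0$ this is any feasible plan. Later it is the shift $(z_1;v_1,\dots,v_{N-1},k_f(z_N))$ of the previous plan.
- Whatever plan the solver returns in the available time, if any.
- The *local plan* $(0;0,\dots,0)$.

It then applies $u(k)=\kappa(x(k),z_0,v_0)$. We denote the cost of the kept plan by $J_k$ and its first stage cost by $\ell_k$.

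## III. Proposed Proof

Subsection A relates the true system to the tube over one step. The remaining subsections compare costs of plans for the system $y_+=G(y,v)$, which has no uncertainty.

### A. Tube and Feedback Estimate

Let $q$ be the smallest eigenvalue of $\operatorname{diag}(Q,R)$, and put
$$b=\max_{(x,u)\in\mathbb Z}\left\|\begin{bmatrix}I\\K(x)\end{bmatrix}M(x)^{-1/2}\right\|,\qquad C=\frac1q+\frac{b^2}{\lambda}.\tag{5}$$

**Proposition 1.** *Let (1) and Assumptions 1 and 2 hold. Let $y=(z,\delta)$ with $\delta=V(x,z)$, and suppose $(y,v)\in\mathbb T$. Then $u=\kappa(x,z,v)$ and $(z_+,\delta_+)=G(y,v)$ satisfy*
$$(x,u)\in\mathbb Z,\tag{6}$$
$$V(F(x,u),z_+)\le\delta_+,\tag{7}$$
$$\|x\|^2+\|u\|^2\le C\,\ell(y,v).\tag{8}$$
*Moreover, $\mathbb T$ is compact.*

*Proof.* The curve $p=(\gamma,\gamma^u)$ runs from $(z,v)\in\mathbb Z$ to $(x,u)$, and $\dot p=(\dot\gamma,K(\gamma)\dot\gamma)$. Let $\sigma(s)$ be the length of $\gamma|_{[0,s]}$, so that $\sigma(1)=\delta$.

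Let $t\in[0,1]$ be maximal with $p([0,t])\subseteq\mathbb Z$. Integrating $\frac{d}{ds}h_j(p)=D_j(p)\dot\gamma$ gives
$$h_j(p(t))\le h_j(z,v)+c_j\sigma(t)\le-c_j(\delta-\sigma(t)).$$
Suppose $t<1$. Then $\sigma(t)<\delta$, since otherwise $p$ would be constant on $[t,1]$. Hence each $h_j$ with $c_j>0$ is negative at $p(t)$. Each $h_j$ with $c_j=0$ is constant along $p$ near $t$, by Assumption 2. So $p$ stays in $\mathbb Z$ beyond $t$, a contradiction. Thus all of $p$ lies in $\mathbb Z$, which gives (6).

Choose unit vectors $w_1,w_2$ with $w_1^\top\hat\Phi(x)=\|\hat\Phi(x)\|$ and $w_2^\top u=\|u\|$. By (1), some $w_3$ of norm at most one gives $F(x,u)=F_W(x,u,w)$. Join $z_+$ to $F(x,u)$ by the two consecutive curves
$$s\mapsto F_W(z,v,(w_1,w_2,sw_3)),\qquad s\mapsto F_W(p(s),w).$$
The first has Euclidean speed at most $\varepsilon(z,v)$, so its length is at most $\sqrt{\alpha_2}\,\varepsilon(z,v)$ by (3). The second has velocity $A_{\rm cl}\dot\gamma$, so its length is at most $a\delta$ by (2). This gives (7).

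By (5), $\|\dot p\|\le b\|\dot\gamma\|_{M(\gamma)}$. Hence $\|(x,u)\|\le\|(z,v)\|+b\delta$, and the Cauchy–Schwarz inequality gives (8).

Finally, the argument for (6) applies to any $C^1$ curve of length $\delta$. If all $c_j$ were zero, it would confine every segment issuing from $z=0$, with $v=0$, to the projection of the bounded set $\mathbb Z$. So some $c_j$ is positive. On the closed set $\mathbb T$ we then have $(z,v)\in\mathbb Z$ and $0\le\delta\le\max_{\mathbb Z}|h_j|/c_j$, so $\mathbb T$ is compact. ∎

### B. Extended-Valued Formulation

Let $L$ equal $\ell$ on $\mathbb T$ and $\infty$ elsewhere. Let $L_f$ equal $\ell_f$ on $\mathbb X_f$ and $\infty$ elsewhere. For any tube state $y_0$ and any length $n\ge0$, define
$$J(y_0;v_0,\dots,v_{n-1})=\sum_{i<n}L(y_i,v_i)+L_f(y_n),\qquad y_{i+1}=G(y_i,v_i).\tag{9}$$
In particular, $J(y;\varnothing)=L_f(y)$. For $n=N$ and $y_0=(z_0,V(x,z_0))$, the value (9) is finite exactly when the plan is feasible at $x$, and it is then the cost of the plan. Assumption 3 says that $L_f$ is nondecreasing in the radius and that
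$$L(y,k_f(z))+L_f(G(y,k_f(z)))\le L_f(y)\quad\text{for all }y=(z,\delta).\tag{10}$$

**Proposition 2.** *Under Assumption 3, neither of the following operations increases (9):*

*(a) reducing the initial radius $\delta_0$;*

*(b) appending the input $v_n=k_f(z_n)$.*

*Proof.* Reducing $\delta_0$ by $\Delta$ leaves each $z_i$ unchanged and reduces $\delta_i$ by $a^i\Delta$. Both $L_f$ and $L$ are nondecreasing in the radius, the latter because $c_j\ge0$ and $\lambda>0$. This proves (a). Operation (b) replaces the term $L_f(y_n)$ by the left side of (10) at $y_n$. ∎

### C. Terminal Set Constraint

**Proposition 3.** *Let (1) and Assumptions 1 and 2 hold. The ingredients (4) satisfy Assumption 3, and $\mathbb X_f=\{0\}\times[0,\bar\delta]$ with $0<\bar\delta<\infty$.*

*Proof.* The radii allowed in (4) form an interval $[0,\bar\delta]$. It is bounded because $\mathbb T$ is compact, and $\bar\delta>0$ because all $h_j(0,0)<0$. Assumption 3 follows from
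$$G((0,\delta),0)=(0,a\delta),\qquad\lambda\delta^2+\lambda(a\delta)^2/\rho=\lambda\delta^2/\rho.\tag{11}$$
∎

### D. Theoretical Analysis for Online Control

*Recursive Feasibility and Convergence:*

**Theorem 1.** *Let (1) and Assumptions 1–3 hold, and let $x(0)\in\mathcal X_N$. Then at every time $k$ the warm start is feasible, so Problem 1 is feasible, and $(x(k),u(k))\in\mathbb Z$. Moreover,*
$$\sum_{k\ge0}\big(\|x(k)\|^2+\|u(k)\|^2\big)\le C\sum_{k\ge0}\ell_k\le CJ_0 .$$
*In particular, $x(k)$, $u(k)$, and the entries $z_0,v_0,\delta_0$ of the kept plans all tend to zero.*

*Proof.* We have $J_0<\infty$. Suppose $J_k<\infty$, let $y_i,v_i$ describe the plan kept at time $k$, and put $v_N=k_f(z_N)$. Then
$$\begin{aligned}
J\big((z_1,V(x(k+1),z_1));v_1,\dots,v_N\big)&\le J(y_1;v_1,\dots,v_N)\\
&\le J(y_1;v_1,\dots,v_{N-1})=J_k-\ell_k .
\end{aligned}\tag{12}$$
The first inequality is (7) with Proposition 2(a), and the second is Proposition 2(b). The left side is the value of the next warm start. It is finite, so that plan is feasible, and
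$$J_{k+1}\le J_k-\ell_k .\tag{13}$$
By induction this holds for all $k$, and summation gives $\sum_k\ell_k\le J_0$. The remaining claims follow from (6), (8), and the positive definiteness of $\ell$. ∎

*Exponential Stability:*

**Theorem 2.** *Let (1) and Assumptions 1 and 2 hold, and use the terminal ingredients (4). There is a constant $\Lambda>1$, independent of the initial state, the initial plan, and the solver, such that*
$$\|x(k)\|^2+\|u(k)\|^2\le\Lambda\,(1-1/\Lambda)^k\,\|x(0)\|^2$$
*for all $x(0)\in\mathcal X_N$ and $k\ge0$. In particular, the closed loop is exponentially stable on $\mathcal X_N$.*

*Proof.* Theorem 1 applies by Proposition 3. Put $r=V(x(k),0)$. The local plan arises from the empty plan at $(0,r)$ by $N$ applications of Proposition 2(b). Hence
$$J_k\le J((0,r);0,\dots,0)\le J((0,r);\varnothing)=L_f(0,r).\tag{14}$$
Every feasible plan costs at most $\bar J=N\max_{\mathbb T}\ell+\lambda\bar\delta^2/\rho$. Therefore $J_k\le\bar Jr^2/\bar\delta^2$, by (14) if $r\le\bar\delta$ and trivially otherwise.

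Since $(x(k),u(k))\in\mathbb Z$, measuring the segment from $0$ to $x(k)$ gives $r\le\mu\|x(k)\|$, where
$$\mu^2=\max\{\|M(sx)\|:(x,u)\in\mathbb Z,\ 0\le s\le1\}.$$
Set $\Lambda=\max\{2,\,C\mu^2\bar J/\bar\delta^2\}$. With (8), we obtain
$$\|x(k)\|^2+\|u(k)\|^2\le C\ell_k\le CJ_k\le\Lambda\|x(k)\|^2 .\tag{15}$$
In particular, $J_k\le\Lambda\ell_k$, so (13) gives $J_k\le(1-1/\Lambda)^kJ_0$. Applying (15) at times $k$ and $0$ completes the proof. ∎

**Remark 2.** At the price of a larger prefactor, the rate in Theorem 2 can be made independent of $N$. Put $\theta=\rho/(\lambda C\mu^2)$. This number does not involve $N$, and it lies in $(0,1)$ because $\lambda C>b^2$ and $b\mu\ge1$. At every step, $r^2\le C\mu^2\ell_k$. If $r\le\bar\delta$, then (13) and (14) give $J_{k+1}\le(1-\theta)J_k$. Otherwise $\ell_k>\bar J/\Lambda$, which happens at most $\Lambda$ times because $\sum_k\ell_k\le\bar J$. Since $J_k$ never increases, (15) yields
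$$\|x(k)\|^2+\|u(k)\|^2\le\Lambda(1-\theta)^{k-\Lambda}\|x(0)\|^2 .$$

It remains to account for the randomness of the data.

**Corollary 1.** *Let the hypothesis of Lemma 1 hold, let $d\ge d_0$, and use the constants $c_x,c_u$ of that lemma. With probability at least $1-\beta$, the data have the following property. For every design satisfying Assumptions 1–3 and every $x(0)\in\mathcal X_N$, Problem 1 remains feasible, $(x(k),u(k))\in\mathbb Z$ for all $k$, and $x(k)\to0$. With the terminal ingredients (4), the closed loop is exponentially stable on $\mathcal X_N$.*

*Proof.* By Lemma 1, (1) holds with probability at least $1-\beta$. On that event, apply Theorems 1 and 2. ∎

## IV. Example with a Vanishing Tightening Constant

This section is not needed for the proof. It shows that Assumption 2 cannot be deleted, either here or from the argument of [1].

*System and Parameters:* Let $\phi$ be a smooth function equal to $0$ on $(-\infty,6]$ and to $100$ on $[7,\infty)$. Consider
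$$\dot x=\phi(x)+u,\qquad T_s=1,\qquad\mathbb X=[-2,5]\cup[7,8],\qquad\mathbb U=[-4,1].$$
On $\mathbb X\times\mathbb U$ we have $F(x,u)=x+\phi(x)+u$ and $\phi(F(x,u))=\phi(x)$. The lifting $\hat\Phi=(x,\phi(x))$ therefore has an exact realization, which least squares recovers whenever the data matrices have full row rank. The lifted error bound then holds with $c_x=c_u=0$.

With $\eta=x+u$, take the $C^1$ constraints
$$h_1=u-1,\qquad h_2=-u-4,\qquad h_3=(\eta^2-1)(\eta-3)^2+(x-5)^2\max\{\eta-1,0\}^2 .$$
All three are negative at the origin, and
$$\mathbb Z=\{(x,u):-4\le u\le1,\ |x+u|\le1\}\cup\{(5,-2)\}\subset[-2,5]\times\mathbb U .$$
Choose $M=1$, $K=-1$, $\rho=3/4$, and $\alpha_1=\alpha_2=1$. Then $A_{\rm cl}=0$ on $\mathbb Z$, so all metric conditions of [1] hold. We have $c_1=c_2=1$. The function $D_3=2(x-5)\max\{\eta-1,0\}^2$ vanishes on $\mathbb Z$, so $c_3=0$, but it vanishes on no neighborhood of $(5,-2)$. Use the terminal ingredients (4), for which $\bar\delta=1$, with $N=2$ and arbitrary weights.

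*Result:* At $x(0)=7$, the plan $(5;-2,-3)$ has tube states $(5,2)$, $(3,1)$, $(0,\tfrac12)$ and is feasible. Yet no input puts $(7,u)$ in $\mathbb Z$, so the constraints are violated at $k=0$.

In any feasible plan, $z_0\le5$ and $[v_0-\delta_0,v_0+\delta_0]\subseteq[-4,1]$. Thus $\mathcal X_N\subset(-\infty,7.5]$, and the applied input lies in $\mathbb U$. Whichever plan is kept, $x(1)\ge103$, so Problem 1 is infeasible at $k=1$. No inputs in $\mathbb U$ can bring the state back.

*Discussion:* The constant $c_3$ records derivatives only on $\mathbb Z$, and the feedback curve leaves $\mathbb Z$ immediately. A designer can avoid this by replacing each zero $c_j$ with any positive number, as in [6]. The proof in Section III covers that design unchanged, since it needs a positive $c_j$ only as an upper bound for $\|D_jM^{-1/2}\|$ on $\mathbb Z$.

## V. Conclusion

Under the assumptions of [1] and a nondegeneracy condition on zero tightening constants, the closed-loop guarantees of [1] follow from a one-step tube estimate and two monotonicity properties of an extended-valued cost. Neither candidate plan needs a separate feasibility check. For the explicit terminal ingredients, the argument also gives exponential decay of the input and a decay rate independent of the horizon.

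## References

[1] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[3] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "SafEDMD: A certified learning architecture tailored to data-driven control of nonlinear dynamical systems," arXiv:2402.03145, 2024.

[4] Y. Higuchi and K. Sato, "Bilinear Koopman-based robust model predictive control for unknown nonlinear systems via contraction metrics," arXiv:2607.25658, 2026.

[5] T. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[6] T. O. de Jong and M. Lazar, "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

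[7] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023; arXiv:2209.11713.

[8] D. P. Bertsekas, *Abstract Dynamic Programming*, 3rd ed. Athena Scientific, 2022.

[9] M. E. Villanueva, E. De Lazzari, M. A. Müller, and B. Houska, "A set-theoretic generalization of dissipativity with applications in Tube MPC," arXiv:2004.03030, 2020.

[10] B. Houska, M. A. Müller, and M. E. Villanueva, "Polyhedral control design: Theory and methods," arXiv:2412.13082, 2024.

[11] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, pp. 789–814, 2000.

[12] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill Publishing, 2020.

[13] A. Bahari Kordabad, R. Majumdar, S. Soudjani, and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.

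[14] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, pp. 648–654, 1999.

[15] G. Pannocchia, J. B. Rawlings, and S. J. Wright, "Conditions under which suboptimal nonlinear MPC is inherently robust," *Syst. Control Lett.*, vol. 60, no. 9, 2011.
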